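# Limits of barrier updating in the full-Newton step algorithm for convex quadratic semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Wang and Luo solve convex quadratic semidefinite problems in about $2\sqrt n\log(n/\varepsilon)$ full steps along Darvay's square-root direction. We study how much can be gained by choosing the barrier parameters differently. For an explicit family of problems started at the identity, we find the exact best convergence rate over all barrier parameters and all step sizes in $(0,1]$, with no neighborhood condition. It follows that the worst-case gain is at most a factor $4+o(1)$. For a general strictly feasible problem we define a limiting speed $h$ of the central path, and consider full-step runs in which one of any two consecutive iterates is sufficiently close to its target. If $h>1$, every convergent run of this kind needs $(h-1)\log(1/\varepsilon)-O(1)$ iterations. The threshold is sharp: if $h\le1$, an explicit rule needs $O(\log\log(1/\varepsilon))$ iterations, with constants depending on the problem. For a linear objective, $h\le1$ is equivalent to strict complementarity. For a quadratic objective it is a weaker condition.

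**Keywords.** Convex quadratic semidefinite optimization, interior-point algorithm, full-Newton step, lower bound, strict complementarity.

**Mathematics Subject Classification.** 90C22, 90C51.

## Introduction

Let $S^n$ be the space of real symmetric matrices of order $n$, and let $\mathcal Q$ be a self-adjoint positive semidefinite operator on it. The convex quadratic semidefinite optimization (CQSDO) problem and its dual are

$$(P)\qquad \min\ C\bullet X+\tfrac12X\bullet\mathcal Q(X)\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,$$

$$(D)\qquad \max\ b^Ty-\tfrac12X\bullet\mathcal Q(X)\quad\text{s.t.}\quad \sum_{i=1}^my_iA_i-\mathcal Q(X)+S=C,\quad S\succeq0 .$$

Bai, Wang and Luo [2] treat the term $X\bullet QX$ with a matrix $Q\succeq0$, which corresponds to $\mathcal Q(X)=(QX+XQ)/2$. Following Darvay [5] and Wang and Bai [19], they apply the square root to the centering equation and take full Nesterov–Todd (NT) steps. Each iteration multiplies the barrier parameter $\mu$ by $1-1/(2\sqrt n)$. From $X^0=S^0=E$, where $E$ is the identity, the duality gap falls below $\varepsilon$ in about $2\sqrt n\log(n/\varepsilon)$ iterations.

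Several lower bounds are known for linear optimization. Todd and Ye [18] showed that long-step primal-dual methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Mut and Terlaky [12] obtained any exponent below $1/2$ for a predictor-corrector method. Deza *et al.* [6] and Allamigeon *et al.* [1] constructed central paths that are hard to follow. These bounds concern a finite range of accuracies.

As $\varepsilon\to0$, the usual obstacle is the failure of strict complementarity. Monteiro and Wright [11] proved that a large class of Newton-like methods for monotone linear complementarity problems then converges at best linearly. Mizuno [9] avoided this by estimating the optimal partition, while Sturm [16] and Stoer *et al.* [15] used higher-order steps. For semidefinite optimization, Luo *et al.* [8] proved superlinear convergence under strict complementarity. Mohammad-Nezhad *et al.* [10] recently used higher-order predictors adapted to the ramification of the path.

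We keep the direction of [2] and let the barrier parameters vary freely. The results are expressed through

$$h=\lim_{\mu\downarrow0}\big\|2\mu X(\mu)^{-1/2}X'(\mu)X(\mu)^{-1/2}-E\big\|_2 ,$$

where $X(\mu)$ is the primal central path.

1. For $n\ge3$ and each $h\in(1,\sqrt{n/2}\,]$ we construct a problem with two constraints. We compute its best convergence rate from $X^0=S^0=E$ over all barrier parameters and all common primal-dual step sizes in $(0,1]$ (Theorem 3.2). One of these problems needs at least $\frac12\sqrt{n-2}\,\log\frac{9(n-2)}{16\varepsilon}$ iterations for every $\varepsilon>0$.
2. On every strictly feasible problem with $h>1$, a convergent full-step run needs $(h-1)\log(1/\varepsilon)-O(1)$ iterations, provided one of any two consecutive iterates is close enough to its target (Theorem 3.6).
3. If $h\le1$, a run of the same kind needs only $O(\log\log(1/\varepsilon))$ iterations, with problem-dependent constants (Theorem 4.2). This covers all strictly feasible convex quadratic programs, and also a class of nonpolyhedral problems without strict complementarity.

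Some ingredients have earlier sources. Measuring complexity by derivatives of the central path goes back to Sonnevend *et al.* [14]. The parameter $\sqrt\mu$ is familiar from [15], and Puiseux expansions of the path are used in [3]. Formula (2.2) is the matrix counterpart of a formula in Permenter's log-domain method [13]. Our example combines a degenerate $2\times2$ block, as in [17], with repeated constraints, as in [6].

Section 1 collects facts on scaling and the central path. Section 2 studies the direction and the number $h$. Section 3 proves the lower bounds, Section 4 presents and analyzes the algorithm for $h\le1$, and Section 5 concludes.

We write $A\bullet B=\operatorname{Tr}(A^TB)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. Throughout, $t=\sqrt\mu$, and a dot denotes $d/dt$.

## 1. Preliminaries

### 1.1. Scaling

Let $\mathcal F$ be the affine set of pairs $(X,S)$ that satisfy the equations of $(P)$ and $(D)$ for some $y$. We always assume that $\mathcal F$ contains a *strictly feasible* pair, that is, one with $X,S\succ0$. The direction space $\mathcal L$ of $\mathcal F$ has the same dimension as $S^n$. Any two of its elements satisfy

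$$\Delta X\bullet\Delta S'=\Delta X\bullet\mathcal Q(\Delta X').\tag{1.1}$$

A *frame* of $P\succ0$ is a square matrix $G$ with $GG^T=P$. To write $(X,S)$ in this frame is to replace it by $(G^{-1}XG^{-T},G^TSG)$. This preserves primal-dual inner products.

Since $\Delta X\bullet\Delta S\ge0$ on $\mathcal L$, the map $(\Delta X,\Delta S)\mapsto\Delta X+\Delta S$ is injective in every frame, and hence bijective. Therefore, in the frame $G$,

$$\mathcal L=\{(Y+\mathcal RY,\ Y-\mathcal RY):Y\in S^n\}$$

for a linear operator $\mathcal R=\mathcal R_G$. By (1.1), $\mathcal R$ is self-adjoint and $\|\mathcal RY\|_F\le\|Y\|_F$, with equality if $\mathcal Q=0$. The linear map

$$\operatorname{res}(A,B)=\tfrac12(A-B)-\tfrac12\mathcal R(A+B)$$

vanishes on $\mathcal L$. By the parallelogram law,

$$\|\operatorname{res}(A,B)\|_F^2\le\|A\|_F^2+\|B\|_F^2 .\tag{1.2}$$

We put

$$H=\mathcal RE,\qquad Z=\mathcal R(H^2)-H,\qquad \eta(P)=\|H^3-H\|_F+\|Z\|_F .\tag{1.3}$$

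Note that $\|H\|_F^2\le n$. Two frames of $P$ differ by an orthogonal factor, so $\eta(P)$ and the eigenvalues of $H$ depend only on $P$.

### 1.2. The central path

For each $t>0$ there is a unique strictly feasible pair $(X_t,S_t)$ with $X_tS_t=t^2E$, and it depends smoothly on $t$ [7]. We set $P_t=X_t/t$, so that $S_t=tP_t^{-1}$. The path is semialgebraic, so the following standard fact applies (see [3, 4]).

**Lemma 1.1** (Puiseux expansion). *A semialgebraic function $f$ on $(0,1)$ either vanishes near $0$ or is given there by a convergent fractional power series $ct^\beta+\cdots$ with $c\ne0$. The series may be differentiated termwise. In particular, a bounded $f$ has a limit $f(0)$, and both $f-f(0)$ and $t\dot f$ are $O(t^\kappa)$ for some $\kappa>0$.*

By (1.1), any two pairs in $\mathcal F$ satisfy

$$\bar X\bullet S+\bar S\bullet X\le X\bullet S+\bar X\bullet\bar S .\tag{1.4}$$

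Taking $(\bar X,\bar S)$ strictly feasible shows that the path is bounded for $t\le1$. It therefore converges to an optimal pair $(X^*,S^*)$. An optimal pair is *strictly complementary* if the sum of its two matrices is positive definite.

## 2. The search direction

### 2.1. A single step

The NT scaling matrix of a strictly feasible pair is the unique $P\succ0$ with $PSP=X$. In a frame of $P$, both $X$ and $S$ become the same matrix $U$, and $U^2$ is similar to $XS$. For a *target* $\mu=t^2$, put

$$V=U/t,\qquad\delta(X,S,\mu)=\|E-V\|_F .$$

The direction of [2] is the unique $(\Delta X,\Delta S)\in\mathcal L$ with

$$\Delta X+P\Delta SP=2(tP-X).\tag{2.1}$$

This is the equation $D_X+D_S=2(E-V)$ of [2] before scaling. A step of size $\alpha$ leads to $(X_+,S_+)=(X,S)+\alpha(\Delta X,\Delta S)$. It is *full* if $\alpha=1$.

**Lemma 2.1.** *Work in a frame of $P$, and let $W=\mathcal R(E-V)$. The full step gives*

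$$X_+=t(E+W),\qquad S_+=t(E-W).\tag{2.2}$$

*It is strictly feasible if and only if $\|W\|_2<1$. In that case:*

(I) *the new scaling matrix is $P_+=(E+W)^{1/2}(E-W)^{-1/2}$, and $X_+\preceq tP_+$, $S_+\preceq tP_+^{-1}$;*

(II) *$X_+\bullet S_+\le n\mu$, and $\frac12\|W\|_2^2\le\delta(X_+,S_+,\mu)\le\|W\|_F^2\le\delta(X,S,\mu)^2$.*

*Whether or not the step is feasible, every $(\bar X,\bar S)\in\mathcal F$ satisfies*

$$\|W\|_F^2\le\|\bar X/t-E\|_F^2+\|\bar S/t-E\|_F^2 .\tag{2.3}$$

*Proof.* Equation (2.1) reads $\Delta X+\Delta S=2t(E-V)$. Hence $\Delta X-\Delta S=2tW$, which gives (2.2). Parts (I) and (II) follow by diagonalizing $W$ and using $w^2/2\le1-\sqrt{1-w^2}\le w^2$.

For (2.3), put $A=\bar X/t-E$ and $B=\bar S/t-E$. Then $(A-W,B+W)\in\mathcal L$, so $W=\operatorname{res}(A,B)$ and (1.2) applies. $\square$

**Lemma 2.2.** *Let $\delta=\delta(X,S,t^2)\le\frac12$. Then $e^{-3\delta}P\preceq P_t\preceq e^{3\delta}P$. If $G$ is a frame of $P$ and $T=(G^{-1}P_tG^{-T})^{1/2}$, then $GT$ is a frame of $P_t$ and*

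$$\|(\mathcal R_{GT}-\mathcal R_G)Y\|_F\le2(e^{3\delta}-1)\|Y\|_F\qquad(Y\in S^n).$$

*Proof.* Repeat the full step with the fixed target $t^2$. By Lemma 2.1, step $j=0,1,\dots$ has $\|W\|_F\le\delta^{2^j}$. It changes the scaling matrix, in the order $\preceq$, by factors between $e^{-c_j}$ and $e^{c_j}$, where $c_j=\operatorname{artanh}\delta^{2^j}$.

Since $\sum c_j\le3\delta$, the scaling matrices converge to some $P_\infty$ between $e^{-3\delta}P$ and $e^{3\delta}P$. By (2.2), the iterates converge to $(tP_\infty,tP_\infty^{-1})\in\mathcal F$. Thus $P_\infty=P_t$.

Let $A=Y+\mathcal R_{GT}Y$ and $B=Y-\mathcal R_{GT}Y$. In the frame $G$ we have $(TAT,T^{-1}BT^{-1})\in\mathcal L$. Consequently

$$(\mathcal R_{GT}-\mathcal R_G)Y=\operatorname{res}(A,B)=\operatorname{res}(A-TAT,\ B-T^{-1}BT^{-1}).$$

The eigenvalues of $T$ lie in $[e^{-3\delta/2},e^{3\delta/2}]$, and $\|A\|_F^2+\|B\|_F^2\le4\|Y\|_F^2$. The estimate follows from (1.2). $\square$

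### 2.2. The speed of the central path

Let $H_t$ and $Z_t$ be the matrices (1.3) for $P_t$. Fix $t$ and a frame of $P_t$, and differentiate $XS=t^2E$ twice with the frame held fixed. At this point $X=S=tE$, so

$$\dot X+\dot S=2E,\qquad t(\ddot X+\ddot S)=2E-2\dot X\dot S .$$

Both pairs of derivatives lie in $\mathcal L$. Hence

$$\dot X=E+H_t,\qquad\dot S=E-H_t,\qquad t\ddot X=H_t^2+\mathcal R(H_t^2).\tag{2.4}$$

In particular, the frame $P_t^{1/2}$ gives $H_t=tX_t^{-1/2}\dot X_tX_t^{-1/2}-E$. This matrix is bounded and semialgebraic, so $h=\lim_{t\to0}\|H_t\|_2$ exists. It is the number defined in the Introduction.

**Lemma 2.3.** *We always have $h\le\sqrt{n/2}+\frac23$. If $h\le1$, then $\eta(P_t)=O(t^\kappa)$ for some $\kappa>0$.*

*Proof.* In any fixed frame, $B=tX^{-1}\dot X-E$ is similar to $H_t$. In a frame of $P_t$, (2.4) gives $B=H_t$ and

$$t\dot B=(E+H_t)-(E+H_t)^2+t\ddot X=Z_t .$$

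Applying Lemma 1.1 to the bounded functions $\operatorname{Tr}B$ and $\operatorname{Tr}B^2$, we obtain

$$\operatorname{Tr}Z_t\to0,\qquad H_t\bullet Z_t\to0 .$$

Let $\lambda_1,\dots,\lambda_n$ be the limiting eigenvalues of $H_t$, so that $\sum\lambda_i^2\le n$. Since $\mathcal R$ is self-adjoint, $\operatorname{Tr}Z_t=\operatorname{Tr}H_t^3-\operatorname{Tr}H_t$. Thus $\sum\lambda_i^3=\sum\lambda_i$, and so $h^3\le(n-h^2)^{3/2}+n$. If $h>r:=\sqrt{n/2}$, this gives $3r^2(h-r)\le h^3-r^3\le2r^2$. The first claim follows.

The inequality $\|H_t+Z_t\|_F\le\|H_t^2\|_F$ yields

$$\lim_{t\to0}\|Z_t\|_F^2+\sum_i\lambda_i^2(1-\lambda_i^2)\le0 .$$

If $h\le1$, all terms are nonnegative and must vanish. Hence $\eta(P_t)\to0$, and Lemma 1.1 gives the rate. $\square$

**Proposition 2.4.** *We have $h\le1$ in each of the following cases:*

(I) *$X_t$ is diagonal for all $t$;*

(II) *a strictly complementary optimal pair exists;*

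(III) *$\mathcal Q$ is positive definite on $\{Y:A_i\bullet Y=0\text{ for all }i\}$, and some optimal pair has the form $(\bar X,0)$.*

*Conversely, if $\mathcal Q=0$ and $h\le1$, then $(X^*,S^*)$ is strictly complementary.*

Case (I) contains every strictly feasible convex quadratic program: for the Hessian $M$, take diagonal data and $\mathcal Q(X)=\operatorname{Diag}(M\operatorname{diag}X)$. Case (III) contains strictly convex least-squares problems with zero residual. There, strict complementarity fails whenever $\bar X$ is singular.

*Proof.* (I) Each diagonal entry satisfies $x_i\sim c_it^{\beta_i}$. Both $x_i$ and $t^2/x_i$ are bounded, so $0\le\beta_i\le2$. The matrix $H_t$ is diagonal, with entries $t\dot x_i/x_i-1\to\beta_i-1$.

(II) Now let $x_i\sim c_it^{\beta_i}$ be the eigenvalues of $X_t$. Again $0\le\beta_i\le2$. For small $t$ the eigenvalues are analytic and have constant multiplicities. By first-order perturbation theory, the diagonal entries of $H_t$ in an eigenbasis of $X_t$ are $t\dot x_i/x_i-1$.

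For a strictly complementary $(\bar X,\bar S)$, (1.4) gives $\bar S\bullet X_t+\bar X\bullet S_t\le nt^2$. By the Courant–Fischer theorem, at least $\operatorname{rank}\bar S$ exponents equal $2$, and at least $\operatorname{rank}\bar X$ equal $0$. These ranks sum to $n$, so every diagonal entry tends to $\pm1$. As $\|H_t\|_F^2\le n$, the other entries tend to zero.

(III) By (1.1),

$$(X_t-\bar X)\bullet\mathcal Q(X_t-\bar X)+\bar X\bullet S_t=nt^2 .$$

Hence $X_t-\bar X=O(t)$ and $\bar X\bullet S_t=O(t^2)$. For a strictly feasible $X^0$ we also have

$$(X^0-\bar X)\bullet S_t=(X^0-\bar X)\bullet\mathcal Q(X_t-\bar X)=O(t).$$

Therefore $S_t=O(t)$ and $X_t^{-1}=O(1/t)$. Lemma 1.1 gives $t\dot X_t=X_t-\bar X+o(t)$, so

$$H_t=-X_t^{-1/2}\bar XX_t^{-1/2}+o(1).$$

The first term has norm $\|\bar X^{1/2}X_t^{-1}\bar X^{1/2}\|_2$. On the range of $\bar X$, the block of $X_t^{-1}$ is the inverse of a Schur complement, and that complement equals $\bar X+O(t)$. The norm is thus at most $1+o(1)$.

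For the converse, $\mathcal Q=0$ implies $\|H_t\|_F^2=n$. So $h\le1$ gives $H_t^2\to E$, and Lemma 2.3 gives $Z_t\to0$. Put $\partial=t\,d/dt$. By (2.4), in a frame of $P_t$,

$$\partial^2P_t=t\ddot X-\dot X+X/t=H_t^2+Z_t=E+o(1).$$

For a fixed unit vector $v$, the function $f=v^TP_tv$ therefore satisfies $\partial^2f=(1+o(1))f$. Its leading exponent is $\pm1$. If $X^*v=0$, then $tf\to0$ and the exponent is $1$. In that case $v^TS_tv\ge t/f$ stays bounded away from zero. Thus $X^*+S^*\succ0$. $\square$

## 3. The lower bounds

### 3.1. An example with an exact rate

Let $n\ge3$, $N=n-2$ and $0<\omega\le\sqrt{N/2}$. Let $J=\operatorname{diag}(0,0,1,\dots,1)$, and let $e_1,e_2$ be the first two unit vectors. Problem $(P_\omega)$ has $\mathcal Q(X)=(QX+XQ)/2$ and the data

$$Q=\Big(1-\frac{2\omega^2}N\Big)J,\qquad C=E-Q,$$

$$A_1=e_1e_1^T,\quad b_1=1,\qquad A_2=e_1e_2^T+e_2e_1^T-\frac{2\omega}NJ,\quad b_2=-2\omega .$$

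With $z=\omega(u-1)$, consider the pairs

$$X=\begin{pmatrix}1&z\\z&z^2+\ell^2\end{pmatrix}\oplus uE_N,\qquad S=\begin{pmatrix}z^2+\ell^2&-z\\-z&1\end{pmatrix}\oplus uE_N .\tag{3.1}$$

They lie in $\mathcal F$, with $y=(1-z^2-\ell^2,\,z)$, even if $\ell^2$ is replaced by an arbitrary real number. They are strictly feasible exactly when $u>0$ and $\ell^2>0$, and we then take $\ell>0$. They also satisfy $QX=XQ$, so the dual equation holds literally as written in [2].

Since $XS=\ell^2E_2\oplus u^2E_N$, the central path is given by $\ell=u=t$. The point $X^0=S^0=E$ has $\ell=u=1$.

**Lemma 3.1.** *From a strictly feasible pair (3.1), the step with target $t^2$ and size $\alpha$ leads to the pair (3.1) with*

$$u_+=\alpha t+(1-\alpha)u,\qquad \ell_+^2=2\ell\big(u_+-(1-\alpha)(u-\ell)\big)-\ell^2-\omega^2(u-u_+)^2 .\tag{3.2}$$

*Moreover, $(P_\omega)$ has $h=\sqrt{1+\omega^2}$.*

*Proof.* By (2.1), the new pair is the unique point of $\mathcal F$ with

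$$X_++PS_+P=2\alpha tP+2(1-\alpha)X .$$

We seek it in the form (3.1). We have $P=\hat P\oplus E_N$, where $\hat P$ is the first block of $X$ divided by $\ell$. The second block of the equation gives $u_+$.

Since $\det\hat P=1$, every symmetric $2\times2$ matrix $Y$ satisfies

$$Y+\hat P\operatorname{adj}(Y)\hat P=\operatorname{Tr}(\hat P^{-1}Y)\,\hat P .$$

This is clear for $\hat P=E_2$ and follows in general by congruence. The first block of $S_+$ is the adjugate of that of $X_+$. So the first block of the equation reduces to

$$\frac{\ell^2+\ell_+^2+(z-z_+)^2}{\ell}=2\alpha t+2(1-\alpha)\ell ,$$

which is (3.2).

For a full step from $\ell=u$, the eigenvalues of $X_+S_+$ are $t^2$ and $t^2-(1+\omega^2)(t-u)^2$. By (2.2), they are also those of $t^2E-(t-u)^2H_u^2$. Hence $\|H_u\|_2^2=1+\omega^2$. $\square$

**Theorem 3.2.** *Let $q$ be the unique root in $(0,1)$ of*

$$q=\omega(1-q)\sqrt{1+q^2}.\tag{3.3}$$

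*Start $(P_\omega)$ at $X^0=S^0=E$. Use any positive targets and any step sizes in $(0,1]$ that keep the iterates strictly feasible. Then*

$$X^k\bullet S^k\ge\tfrac9{16}(n-2)\,q^{2k}\qquad\text{for all }k\ge0 .$$

*Conversely, there are decreasing targets for which all full steps are strictly feasible and $X^k\bullet S^k\le nq^{2k-2}$.*

*Proof.* The root exists and is unique because $q/((1-q)\sqrt{1+q^2})$ increases from $0$ to $\infty$ on $(0,1)$. If $\ell\le u$ and $\alpha\le1$, then (3.2) gives

$$\ell_+^2+(u_+-\ell)^2+\omega^2(u-u_+)^2\le u_+^2 .\tag{3.4}$$

In particular $\ell_+\le u_+$. By induction, (3.4) holds at every step.

Apply the Cauchy–Schwarz inequality to the vector $(\ell_+,\,u_+-\ell,\,\omega(u-u_+))$ and the vector $(q,\,q^2,\sqrt{1+q^2})$, whose length is $1+q^2$. With (3.3) and (3.4), this gives

$$q\ell_++q^2(u_+-\ell)+\frac q{1-q}(u-u_+)\le(1+q^2)u_+ .$$

Equivalently,

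$$u_+-q(1-q)\ell_+\ \ge\ q\big(u-q(1-q)\ell\big).$$

The quantity $u-q(1-q)\ell$ starts at $1-q(1-q)\ge\frac34$. Therefore $u_k\ge\frac34q^k$. The lower bound follows from $X^k\bullet S^k\ge Nu_k^2$.

For the converse, put $v=q/(1+q^2)$. A first full step with target $t_1^2$ gives $u_1=t_1$ and $\ell_1^2=t_1^2-(1+\omega^2)(1-t_1)^2$. By continuity, some $t_1\in(0,1)$ gives $\ell_1=vu_1$.

From then on, take $t_{k+1}=qt_k$. If $\ell=vu$, then $u_+=qu$, and (3.2) and (3.3) give

$$\ell_+^2=\Big(2qv-v^2-\frac{q^2}{1+q^2}\Big)u^2=v^2u_+^2 .$$

So the relation $\ell=vu$ persists, every step is strictly feasible, and $X^k\bullet S^k\le nt_k^2\le nq^{2k-2}$. $\square$

**Corollary 3.3.** *In the setting of Theorem 3.2, reaching $X^k\bullet S^k\le\varepsilon$ requires*

$$k\ge\frac{\omega}{\sqrt2}\log\frac{9(n-2)}{16\varepsilon}.$$

*For $\omega^2=(n-2)/2$ the coefficient is $\frac12\sqrt{n-2}$.*

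*Proof.* By (3.3) and $1+q^2\ge2q$, we have $\log(1/q)\le(1-q)/\sqrt q\le1/(\sqrt2\,\omega)$. $\square$

Thus no choice of barrier parameters and damping improves the worst-case bound of [2] by more than a factor $4+o(1)$, even with full knowledge of the problem. The extreme example has $h=\sqrt{n/2}$. By Lemma 2.3, this is within $2/3$ of the largest possible value.

**Remark 3.4.** The condition $\alpha\le1$ is necessary. From a pair with $\ell<u$, take $\alpha>1$ and $t=(1-1/\alpha)u$. Then $u_+=0$, and by (3.2) a suitable $\alpha$ also gives $\ell_+=0$.

### 3.2. General problems

A *run* is an infinite sequence of strictly feasible pairs in which $(X^k,S^k)$ arises from its predecessor by a full step with some target $\mu_k=t_k^2$. We call it *convergent* if $X^k\bullet S^k\to0$. We write $\delta_k=\delta(X^k,S^k,\mu_k)$, and $P^k$ for the scaling matrix of the $k$th iterate.

**Lemma 3.5.** *Let $h>1$ and $0<\gamma<1-1/h$. There are $\tau\in(0,\frac12]$ and $\bar t,c_1>0$ such that, in every run, $\delta_k\le\tau$ and $t_k\le\bar t$ imply:*

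(I) *$X^{k+1}\bullet S^{k+1}\ge c_1t_k^2$;*

(II) *if $\delta_{k+1}\le\tau$, then $t_{k+1}\ge\sqrt\gamma\,t_k$;*

(III) *if $\delta_{k+2}\le\tau$, then $t_{k+2}\ge\gamma t_k$.*

*Proof.* We follow the linear function $\Lambda(X,S)=X^*\bullet S+S^*\bullet X$. By (1.4), $\Lambda(X,S)\le X\bullet S$ on $\mathcal F$.

If $X^*=S^*=0$, then $(X_t,S_t)\in\mathcal L$, which gives $H_t=0$. So $(X^*,S^*)\neq0$. Put $\Lambda_t=\Lambda(X_t,S_t)$. The ratio

$$\Lambda_t/t^2=X^*\bullet X_t^{-1}+S^*\bullet S_t^{-1}$$

is at most $n$. It is bounded away from zero for $t\le1$, since the path is bounded there. By Lemma 1.1, there is $a>0$ with

$$\Lambda_t\sim at^2,\qquad\dot\Lambda_t\sim2at .\tag{3.5}$$

Below, $o(1)$ denotes quantities that tend to zero with $(\tau,\bar t)$, uniformly over all runs. Put $t=t_k$ and $r=t_k/t_{k+1}$, and use the frames $G$ of $P^k$ and $GT$ of $P_t$ from Lemma 2.2. With $V=U/t$, the next step has

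$$W=\mathcal R_G(E-rV)=(1-r)H_t+(1+r)\,o(1).$$

Since $\|W\|_2<1$, it follows that

$$r\le1+1/h+o(1)<2 .\tag{3.6}$$

If $\delta_{k+1}\le\tau$, then $\|W\|_2\le\sqrt{2\tau}$ by Lemma 2.1. So $r=1+o(1)$, which proves (II).

Let $(\hat X,\hat S)$ be $(X^*,S^*)$ written in the frame $GT$. By (2.4) and (3.5),

$$\operatorname{Tr}(\hat X+\hat S)=\Lambda_t/t=(a+o(1))t,\qquad(\hat S-\hat X)\bullet H_t=\dot\Lambda_t-\Lambda_t/t=(a+o(1))t .$$

Both matrices are positive semidefinite with trace $O(t)$. Passing to the frame $G$ therefore changes them by $o(1)\,t$. Using (2.2) and (3.6), we obtain

$$\frac{\Lambda(X^{k+1},S^{k+1})}{t_{k+1}}=a\big(2-r+o(1)\big)t_k\ \ge\ a\Big(1-\frac1h-o(1)\Big)t_k .\tag{3.7}$$

Together with $t_{k+1}>t_k/2$, this proves (I).

For (III) we may assume $t_{k+2}\le t_k$. Since $\delta_{k+2}\le\tau$, Lemma 2.1 shows that $P^{k+1}$ and $P^{k+2}$ agree up to factors $1+o(1)$ in the order $\preceq$. By Lemma 2.2, so do $P^{k+2}$ and $P_{t_{k+2}}$. Lemma 2.1(I) and (3.5) now give

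$$\frac{\Lambda(X^{k+1},S^{k+1})}{t_{k+1}}\le X^*\bullet(P^{k+1})^{-1}+S^*\bullet P^{k+1}=(a+o(1))\,t_{k+2}.$$

Comparison with (3.7) proves (III). $\square$

**Theorem 3.6.** *Let $h>1$ and $0<\gamma<1-1/h$. There is $\tau>0$, depending only on the problem and $\gamma$, with the following property. If a convergent run has*

$$\min\{\delta_k,\delta_{k+1}\}\le\tau\qquad\text{for all large }k,\tag{3.8}$$

*then $X^k\bullet S^k\ge c\gamma^k$ for all $k$, where $c>0$ depends on the run. In particular, for $\gamma=e^{-1/(h-1)}$, such a run needs at least $(h-1)\log(1/\varepsilon)-O(1)$ iterations to reach the gap $\varepsilon$.*

*Proof.* Take $\tau$ from Lemma 3.5, and call $k$ good if $\delta_k\le\tau$. At a good index, $X^k\bullet S^k\ge n(1-\tau)^2t_k^2$. Hence $t_k\le\bar t$ for all large good $k$.

Large consecutive good indices differ by one or two. Parts (II) and (III) of Lemma 3.5 therefore give $t_k\ge c_2\gamma^{k/2}$ at all of them, for some $c_2>0$. Every other large index follows a good one and is covered by part (I). The finitely many remaining indices only affect $c$.

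The last claim holds because $e^{-1/(h-1)}<1-1/h$. $\square$

## 4. Sharpness of the threshold

### 4.1. The algorithm

Two scalar cases explain the construction. If one of $x,s$ is held fixed by the constraints, a full step changes $u=\sqrt{xs}$ into $\sqrt{u(2t-u)}$. If instead $s=x$, as happens for the objective $x^2/2$, it changes $u$ into $t$.

Start both cases at $u=1$. The choice $t=(1+\sigma)/2$ moves the first to $\sqrt\sigma$. The choice $t=\sqrt\sigma$ then leaves the first in place and moves the second to the same value.

We use three moves, all made of full steps along (2.1). After each step, $\mu$ denotes the latest target.

- A *centering step* has target $\mu$.
- A *short step* has target $\mu/(1+\frac1{5\sqrt n})^2$.
- A *double step* with ratio $\sigma$ has the two targets $\frac14(1+\sigma)^2\mu$ and $\sigma\mu$, both computed from the value of $\mu$ before the move.

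---

**Input:** $\varepsilon\in(0,\frac12]$ and a strictly feasible pair with $\delta(X^0,S^0,1)\le\frac12$.

Set $\mu:=1$. Take one centering step, then short steps until $\mu\le\frac14$.

**Repeat** the following round:

1. Take centering steps until $\delta(X,S,\mu)\le\mu$.
2. Set $L:=\log(1/\mu)$ and $\sigma:=\max\{\eta(P),\mu\}^{1/2}$.
3. If $\sigma\le1/(100L)$, take a double step with ratio $\sigma$. Otherwise take short steps until $\log(1/\mu)\ge2L$.

**Stop** after the first step whose target satisfies $n\mu\le\varepsilon$.

---

Figure 1. A barrier rule for the full-Newton step algorithm.

Evaluating $\eta(P)$ takes two extra solves with the current Newton matrix.

### 4.2. Analysis of the algorithm

**Lemma 4.1.** *Let $0<\sigma\le\frac1{100}$, $\delta(X,S,\mu)\le\sigma^2$ and $\eta(P)\le\sigma^2$. Then both parts of the double step are strictly feasible. The resulting pair has proximity at most $450\sigma^2\le\sqrt\sigma$ with respect to $\sigma\mu$.*

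*Proof.* Work in a frame of $P$ and divide all pairs by $\sqrt\mu$. Put $\rho=\sqrt\sigma$ and $\chi=(1+\sigma)/2$. By (2.2), the first step gives

$$X'=\chi E-(1-\chi)\tilde H,\qquad S'=\chi E+(1-\chi)\tilde H,\qquad\tilde H=H-\frac{\mathcal R(E-V)}{1-\chi},$$

where $V$ refers to the old target. Thus $\|\tilde H-H\|_F\le\frac83\sigma^2$.

Let $K$ be obtained by rounding each eigenvalue of $\tilde H$ to the nearest of $-1,0,1$. Every real $\lambda$ lies within $\frac43|\lambda^3-\lambda|$ of this set. The Hoffman–Wielandt inequality gives $\|\tilde H-K\|_F\le4\sigma^2$. Hence $\|H-K\|_F\le7\sigma^2$ and $\|H^2-K^2\|_F\le15\sigma^2$. The projector $\Pi=E-K^2$ therefore satisfies

$$\|\mathcal R\Pi\|_F=\|\mathcal R(H^2-K^2)-Z\|_F\le16\sigma^2 .\tag{4.1}$$

Choose the frame so that $\tilde H$ and $K$ are diagonal, and put

$$\bar X=X'-(\chi-\rho)\Pi,\qquad\bar S=S'-(\chi-\rho)\Pi .$$

If $\tilde H$ were equal to $K$, the diagonal entries would be as follows.

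| $K_{ii}$ | $(x_i',s_i')$ | $(\bar x_i,\bar s_i)$ | $p_i=\sqrt{x_i'/s_i'}$ |
|---|---|---|---|
| $1$ | $(\sigma,1)$ | $(\sigma,1)$ | $\rho$ |
| $0$ | $(\chi,\chi)$ | $(\rho,\rho)$ | $1$ |
| $-1$ | $(1,\sigma)$ | $(1,\sigma)$ | $1/\rho$ |

Put $\xi_i=|\tilde H_{ii}-K_{ii}|/(2\sigma)$, so that $\|\xi\|_2\le2\sigma$. The tabulated values of $x_i',s_i',\bar x_i,\bar s_i$ are at least $\sigma$. The true values thus differ from them by factors in $[1-\xi_i,1+\xi_i]$. In particular, the first step is strictly feasible.

Its scaling matrix is $P'=\operatorname{diag}(p_i)$, with $p_i^{\pm1}\le1.03/\rho$. Both $\bar x_i/(\rho p_i)$ and $\bar s_ip_i/\rho$ lie within $3\xi_i$ of $1$. So, after passing to the frame $(P')^{1/2}$,

$$\|\bar X/\rho-E\|_F\le6\sigma,\qquad\|\bar S/\rho-E\|_F\le6\sigma .$$

In the old frame, the corrected pair

$$\big(\bar X-(\chi-\rho)\mathcal R\Pi,\ \ \bar S+(\chi-\rho)\mathcal R\Pi\big)$$

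differs from $(X',S')$ by an element of $\mathcal L$, so it lies in $\mathcal F$. By (4.1) and $0\le\chi-\rho\le\frac12$, each correction has Frobenius norm at most $8\sigma^2$. After the change of frame and division by $\rho$, this norm is at most $9\sigma$.

Apply (2.3) to the corrected pair. The second step has $\|W\|_F^2\le2(15\sigma)^2=450\sigma^2<1$, and Lemma 2.1 completes the proof. $\square$

**Theorem 4.2.** *The algorithm of Figure 1 keeps all iterates strictly feasible. It reaches $X\bullet S\le\varepsilon$ in $O(\sqrt n\log(n/\varepsilon))$ steps, with an absolute constant. If $h\le1$, it needs $O(\log\log(1/\varepsilon))$ steps as $\varepsilon\to0$, with constants depending on the problem. In that case, without the stopping test, it generates a run with $\min\{\delta_k,\delta_{k+1}\}\to0$.*

*Proof.* The first centering step gives $\delta\le\frac14$. Put $r=1+1/(5\sqrt n)$. If $\delta\le\frac14$, the proximity to the target of a short step is

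$$\|E-rV\|_F\le r/4+(r-1)\sqrt n\le\tfrac12 .$$

So the step restores $\delta\le\frac14$. By Lemmas 2.1 and 4.1, all moves are strictly feasible and end with $\delta\le\frac14$. On termination the gap is at most $n\mu\le\varepsilon$.

Each short or double step increases $\log(1/\mu)$ by $\Omega(1/\sqrt n)$, so there are $O(\sqrt n\log(n/\varepsilon))$ of them. A complete round raises $L$ to some $L'$ with $L'-L\ge\max\{1,\log L\}$. Hence $\log L'\le2(L'-L)$. By quadratic convergence, the next round needs at most $\lceil\log_2L'\rceil=O(L'-L)$ centering steps. Summing over the rounds proves the first bound.

Now let $h\le1$. The expression defining $\eta$ is a Lipschitz function of the contraction $\mathcal R$. After item 1 of a round, Lemmas 2.2 and 2.3 therefore give

$$\eta(P)\le\eta(P_{\sqrt\mu})+O(\mu)=O(\mu^{\kappa/2}+\mu).$$

So there is $\nu>0$ with $\sigma\le\mu^\nu$ for all small $\mu$. From some round on, item 3 always takes a double step, and

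$$\sigma^{1+1/\nu}\le\sigma\mu\le\mu^{1+\nu}.$$

The double step leaves $\delta\le\sqrt\sigma$. The next round thus needs at most $\lceil\log_2(2+2/\nu)\rceil$ centering steps. Each round now has bounded length and multiplies $L$ by at least $1+\nu$, which proves the second bound.

Finally, $\delta_k\to0$ along all indices other than the first parts of double steps, and no two of those are consecutive. $\square$

Theorems 3.6 and 4.2 together give the following characterization.

**Corollary 4.3.** *A strictly feasible CQSDO problem admits a run with*

$$\min\{\delta_k,\delta_{k+1}\}\to0\qquad\text{and}\qquad(X^k\bullet S^k)^{1/k}\to0$$

*if and only if $h\le1$.*

**Remark 4.4.** The corollary fails if the square root in the centering equation is replaced by a power $p>\frac12$. This includes the classical direction, $p=1$. The problem $\min\{x^2/2:x\ge0\}$ has $h=0$. On it, a full step gives

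$$x_+=\Big(1-\frac1{2p}\Big)x+\frac{\mu^px^{1-2p}}{2p}>\Big(1-\frac1{2p}\Big)x$$

for every target. For $p=1$ this is the familiar gap ratio $\frac14$ of degenerate problems (cf. [11]).

## 5. Conclusions

In the worst case, changing the barrier parameters or damping the steps can improve the iteration bound of [2] by at most a factor $4+o(1)$. On individual problems the gain can be much larger. Among full-step runs that approach their targets at least at every second iterate, superlinear convergence is possible exactly when $h\le1$. The quadratic term separates this condition from strict complementarity.

Two questions are not settled here. The first is the exact worst-case coefficient of $\sqrt n\log(n/\varepsilon)$ over all barrier rules, for which Corollary 3.3 gives the asymptotic lower bound $\frac12$. The second is whether every problem with $h>1$ admits some linear lower bound without condition (3.8), as $(P_\omega)$ does from the identity.

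## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* **2** (2018) 140–178.

[2] Y.Q. Bai, F.Y. Wang and X.W. Luo, A polynomial-time interior-point algorithm for convex quadratic semidefinite optimization. *RAIRO Oper. Res.* **44** (2010) 251–265.

[3] S. Basu and A. Mohammad-Nezhad, On the central path of semidefinite optimization: degree and worst-case convergence rate. arXiv:2105.06630 (2021).

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, Berlin (1998).

[5] Z. Darvay, New interior-point algorithms in linear optimization. *Adv. Model. Optim.* **5** (2003) 51–92.

[6] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.* **113** (2008) 1–14.

[7] M. Kojima, S. Shindoh and S. Hara, Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM J. Optim.* **7** (1997) 86–125.

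[8] Z.-Q. Luo, J.F. Sturm and S. Zhang, Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. *SIAM J. Optim.* **8** (1998) 59–81.

[9] S. Mizuno, A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition. *Math. Oper. Res.* **21** (1996) 382–400.

[10] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky, Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080 (2026).

[11] R.D.C. Monteiro and S.J. Wright, Local convergence of interior-point algorithms for degenerate monotone LCP. *Comput. Optim. Appl.* **3** (1994) 131–155.

[12] M. Mut and T. Terlaky, A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. *Optimization Online* (2014).

[13] F. Permenter, Log-domain interior-point methods for convex quadratic programming. arXiv:2212.02294 (2022).

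[14] G. Sonnevend, J. Stoer and G. Zhao, On the complexity of following the central path of linear programs by linear extrapolation II. *Math. Program.* **52** (1991) 527–553.

[15] J. Stoer, M. Wechs and S. Mizuno, High order infeasible-interior-point methods for solving sufficient linear complementarity problems. *Math. Oper. Res.* **23** (1998) 832–862.

[16] J.F. Sturm, Superlinear convergence of an algorithm for monotone linear complementarity problems, when no strictly complementary solution exists. *Math. Oper. Res.* **24** (1999) 72–94.

[17] J.F. Sturm, Error bounds for linear matrix inequalities. *SIAM J. Optim.* **10** (2000) 1228–1248.

[18] M.J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.* **62** (1996) 233–252.

[19] G.Q. Wang and Y.Q. Bai, A new primal-dual path-following interior-point algorithm for semidefinite optimization. *J. Math. Anal. Appl.* **353** (2009) 339–349.
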